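\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wn}[1]{\|#1\|_{w}}
\newcommand{\sn}[1]{\|#1\|_{L^2}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Solve}{\mathrm{Solve}}

\begin{document}
\title{Debiasing stochastic gradient descent with momentum in high dimensions: optimal rates and the sharp threshold for efficient inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fixed dimension, averaged stochastic gradient descent with momentum (SGDM) is asymptotically normal and efficient. When the dimension $d$ grows with the sample size $n$, a non-quadratic loss creates a bias that can invalidate confidence intervals once $d$ exceeds $\sqrt n$, even for the empirical risk minimizer. The jackknife moves this barrier to $n^{2/3}$. We determine the exact limit. For strongly convex problems whose population gradient has $s\ge2$ derivatives, the minimax error for a linear functional of the minimizer is of order $n^{-1/2}+(d/n)^{s/2}$, and efficient inference is possible if and only if $d=o(n^{1-1/s})$. The lower bound covers all estimators. The upper bound is attained by a debiased form of mini-batch SGDM that makes one pass, evaluates one gradient per sample and stores $O(d)$ numbers. For infinitely smooth problems, such as misspecified logistic regression, the method is efficient up to $d=n/\mathrm{polylog}(n)$, and a logarithmic gap is unavoidable in general. Neither sparsity nor knowledge of the data distribution is assumed. The individual losses may be non-smooth, as in quantile regression.
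\end{abstract}

\section{Introduction}

We study statistical inference for the solution of
\begin{equation}\label{so}
x^*=\mathop{\rm argmin}_{x\in\mR^d}f(x),\qquad f(x)=\mE[f_\xi(x)],
\end{equation}
from $n$ independent copies of $\xi$, when $d$ grows with $n$. A standard method for \eqref{so} is stochastic gradient descent with momentum (SGDM),
\begin{equation}\label{sgdm}
m_{t+1}=\gamma m_t+(1-\gamma)g_t,\qquad x_{t+1}=x_t-\alpha m_{t+1},
\end{equation}
where $g_t$ is a mini-batch gradient at $x_t$. Write $\Sigma=\nabla^2f(x^*)$. For any estimator $\hat x$, define the remainder $R_n$ by
\begin{equation}\label{expansion}
\hat x-x^*=-\frac1n\sum_{i=1}^n\Sigma^{-1}\nabla f_{\xi_i}(x^*)+R_n .
\end{equation}
For fixed $d$ and suitable tuning, the average of the iterates has $R_n=o_P(n^{-1/2})$. This is due to \citet{ruppert} and \citet{pj} for $\gamma=0$, and to \citet{tang} for mini-batch SGDM. It gives asymptotic normality with the efficient covariance, and hence confidence intervals for each linear functional $v^\top x^*$.

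\citet{tang} also found that, for non-quadratic losses, their remainder contains a bias that averaging does not remove. In high dimensions, such a bias decides whether inference is valid. A good estimator lies at distance about $\sqrt{d/n}$ from $x^*$. The nonlinearity of $\nabla f$ turns this error into a bias of order $d/n$ in a single coordinate, which exceeds the standard error when $d\gg\sqrt n$. Minimizing the empirical risk exactly does not help (Example \ref{ex:erm}). Stochastic gradient methods are used mainly because $d$ is large, so it matters how large $d$ can be.

This paper answers that question.
\begin{enumerate}
\item We construct a one-pass estimator, \emph{debiased SGDM}, whose error in every fixed direction is of order $n^{-1/2}+(d/n)^{s/2}$ when $\nabla f$ has $s$ derivatives (Theorem \ref{thm:upper}). Smoothness is required only of the population loss. No estimator has a better rate, even if it stores all the data and knows the loss function (Theorem \ref{thm:lower}).
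\item We show that \eqref{expansion} can hold with $v^\top R_n=o_P(n^{-1/2})$ if and only if $d=o(n^{1-1/s})$ (Theorem \ref{thm:threshold}). The familiar limits $n^{1/2}$ and $n^{2/3}$ are the cases $s=2$ and $s=3$.
\item For infinitely smooth problems, we obtain efficiency and online confidence intervals when $n/d$ exceeds a power of $\log n$, and we show that some power of $\log n$ is necessary. The upper bound applies to logistic and quantile regression with an unknown sub-Gaussian design.
\end{enumerate}

\subsection{Related Works}

Inference from averaged SGD was developed by \citet{chen2020}, among others, and Berry--Esseen bounds were given by \citet{shao}. \citet{suvorikova} studied when momentum shortens the time to asymptotic normality; their nonlinear limit theorem keeps $d$ fixed. \citet{ddb} removed the leading step-size bias by Richardson--Romberg extrapolation. \citet{agrawalla} reached $n\gtrsim d^{1+\delta}$ for least-squares SGD, where the gradient is linear and the bias studied here is absent.

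For offline M-estimators, the classical conditions for normality of a linear functional are, up to logarithms, $d^2=o(n)$ for smooth losses and $d^3=o(n)$ for non-smooth ones \citep{portnoy,heshao}. Smoothing improves the latter to $d^{8/3}=o(n)$ for quantile regression \citep{hptz}. The best result we know for general losses is that of \citet{lin}, who showed that the jackknife is valid for $n\gtrsim d^{3/2}$. Larger dimensions have been reached in special models: misspecified least squares with $d\log^2n=o(n)$ \citep{chang}, and well-specified logistic regression with Gaussian design and $d$ proportional to $n$ \citep{sur}. We do not improve on these two results in their own settings.

The rate $n^{-1/2}+(d/n)^{s/2}$ is known for estimating a \emph{given} smooth functional of a Gaussian mean \citep{nemirovski,kz}, and our lower bound adapts Nemirovski's construction. \citet{kl} attain this rate in general models by inserting independent estimates into a Taylor expansion, a device that we also use. They assume a base estimator that is already $\sqrt n$-consistent in every direction. For \eqref{so}, the existence of such an estimator is the question, and the map to be expanded, $(\nabla f)^{-1}$, is itself unknown. We also borrow the Legendre kernels of \citet{pt} for estimating derivatives, and the idea of computing a Newton step by stochastic gradient iterations, as in \citet{fone}.

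\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean norm and for the operator norm of a multilinear map. For a random vector $X$, put
\[
\sn X=(\mE\norm X^2)^{1/2},\qquad \wn X=\sup_{\norm v=1}\big(\mE(v^\top X)^2\big)^{1/2}.
\]
The \emph{weak norm} $\wn\cdot$ is the one that matters for inference. It satisfies $\wn X\le\sn X\le\sqrt d\,\wn X$.

Let $F=\nabla f$ and $F_j(x)=D^jF(x)/j!$. If $f_\xi$ is not differentiable, $\nabla f_\xi$ denotes a measurable subgradient. In all cases we require $\mE\nabla f_\xi(x)=F(x)$. Let $R$ be a known radius and $\mB=\{x:\norm x\le R+1\}$.

\medskip
\noindent{\bf (A1).} $\norm{x^*}\le R$, and $\mu I\preceq\nabla^2f\preceq LI$ on $\mB$, where $\mu>0$.

\noindent{\bf (A2).} Let $s\ge2$, $K\ge1$ and $\ell=\lceil s\rceil-1$. For $x,y\in\mB$,
\[
\norm{F_j(x)}\le K^j\quad(2\le j\le\ell),\qquad \norm{F_\ell(x)-F_\ell(y)}\le K^s\norm{x-y}^{s-\ell}.
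\]

\noindent{\bf (A3).} For $x\in\mB$ and unit vectors $v$,
\[
\mE|v^\top\nabla f_\xi(x)|^3\le\sigma^3,\qquad \wn{\nabla f_\xi(x)-\nabla f_\xi(x^*)}^2\le\sigma^2\norm{x-x^*}.
\]

The numbers $\mu,L,\sigma,R$ are fixed throughout. We denote the class of such problems by $\cP_d(s,K)$. The class of infinitely smooth problems is
\[
\cP_d^\infty(K_0,\beta)=\bigcap_{s=2,3,\dots}\cP_d(s,K_0s^\beta),\qquad K_0\ge1,\ \beta\ge0 .
\]

For $s=2$, (A2) is the Lipschitz Hessian condition of \citet{tang}. For every $s$, it implies that $\nabla^2f$ is $2K^2$-Lipschitz on $\mB$. For integer $s$, it holds whenever $\norm{F_j}\le(K/2)^j$ for $2\le j\le s$. Assumption (A3) allows noise of constant size in every direction, so the total variance can be of order $d$. It does not require the noise to be differentiable in $x$.

In the next two examples, the covariate $a\in\mR^d$ satisfies $\mE[aa^\top]\succeq c_1I$ and $(\mE|v^\top a|^k)^{1/k}\le c_2\sqrt k$ for all unit $v$ and $k\ge1$, and $\norm{x^*}\le R$.

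\begin{example}[Logistic regression]\label{ex:logistic}
Let $\nabla f_\xi(x)=(S(a^\top x)-b)a$ with $S(t)=1/(1+e^{-t})$. The label $b\in\{0,1\}$ may have any conditional law. Cauchy's estimate gives $|S^{(j)}|\le j!$, so H\"older's inequality gives $\norm{F_j}\le\sup_{\norm v=1}\mE|v^\top a|^{j+1}$. Restricting the expectation to the event that $|a^\top x|$ is below a large constant gives the lower bound in (A1). Assumption (A3) holds because $S$ is bounded and Lipschitz. Hence the problem lies in $\cP_d^\infty(K_0,1/2)$, with constants independent of $d$.
\end{example}

\begin{example}[Quantile regression]\label{ex:quantile}
Let $\nabla f_\xi(x)=(1\{b\le a^\top x\}-q)a$ with $q\in(0,1)$. Suppose that, uniformly in $a$, the conditional density of $b-a^\top x^*$ is bounded below on compact intervals and has bounded derivatives of orders $0,\dots,s-1$. The same argument, with the conditional distribution function in place of $S$, puts the problem in $\cP_d(s,K)$. The second bound in (A3) holds because the two indicators differ with conditional probability $O(|a^\top(x-x^*)|)$. With Gaussian or Cauchy errors, the problem lies in $\cP_d^\infty(K_0,1/2)$.
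\end{example}

\begin{example}[The bias of empirical risk minimization]\label{ex:erm}
Write $x=(\theta,z)\in\mR\times\mR^{d-1}$. Let $f_\xi(x)=\frac12\norm x^2+c\,(1-e^{-\norm z^2})\sin\theta-\xi^\top x$, with $\xi\sim\mathcal N(0,I)$ and a small constant $c>0$. This problem is analytic and well conditioned, and $x^*=0$. The empirical minimizer solves $F(\hat\theta,\hat z)=\bar\xi$. If $d\to\infty$ and $d/n\to0$, then $\norm{\hat z}^2=(1+o_P(1))d/n$, so
\[
\hat\theta=\bar\xi_1-c\,(1+o_P(1))\,d/n .
\]
The coverage of the usual confidence interval therefore tends to zero when $d\gg\sqrt n$.
\end{example}

\section{Finite-sample Convergence Rates for Debiased SGDM}

\subsection{The estimator}

Let $x_0$ be a pilot estimate. Write $F_j=F_j(x_0)$ for $j\le\ell$, $F_j=0$ for $j>\ell$, and $H=F_1$. Solving $F(x_0+\delta)=0$ order by order gives $x^*\approx x_0+\delta_1+\delta_2+\cdots$, where
\begin{equation}\label{series}
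\delta_1=-H^{-1}F(x_0),\qquad
\delta_k=-H^{-1}\sum_{j=2}^k\ \sum_{k_1+\dots+k_j=k}F_j[\delta_{k_1},\dots,\delta_{k_j}],
\end{equation}
and all $k_i\ge1$. We estimate each term accurately in the weak norm, without forming $H$ or any $F_j$. Randomized finite differences make the problem seen by SGDM almost exactly quadratic, so that SGDM applies $H^{-1}$ with almost no bias. Independent estimates are placed in the different arguments of $F_j$, so that their errors do not combine into a bias.

Fix $\gamma\in[0,1)$ and $\alpha>0$ with $\alpha L<2(1+\gamma)/(1-\gamma)$. As shown by \citet{tang}, the matrices
\[
\Gamma_\kappa=\begin{pmatrix}\gamma&(1-\gamma)\kappa\\-\alpha\gamma&1-\alpha(1-\gamma)\kappa\end{pmatrix},\qquad \kappa\in[\mu,L],
\]
have largest spectral radius $\lambda_0<1$. Put $\lambda=(1+\lambda_0)/2$. Constants $C,C_0,c$ depend only on $\mu,L,\sigma,\alpha,\gamma$.

The estimator has two inputs: an integer order $p\ge2$ and a number $\varepsilon\in(0,1/6]$. For a sufficiently large $C_0$, set
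\begin{equation}\label{param}
r=\frac{C_0p^{3/2}}{\varepsilon}\sqrt{\frac dn},\qquad h=\frac{C_0p^{3/2}}{\varepsilon^2},\qquad
\rho=p^2hr=\frac{C_0^2p^5}{\varepsilon^3}\sqrt{\frac dn},\qquad N=\Big\lceil\frac d{r^2}\Big\rceil ,
\end{equation}
and suppose that $\rho<1$. Every gradient below uses a fresh sample, and all auxiliary random draws are independent.

\paragraph{Pilot.} Run $\lceil\varepsilon n\rceil$ steps of SGD with step sizes $1/(\mu t)$, projected onto $\{\norm x\le R\}$. Call the result $x_0$.

\paragraph{Probes.} Let $P_l$ be the Legendre polynomials, and put $\psi_j=\sum_{l=0}^{p-1}(2l+1)P_l^{(j)}(0)P_l$ for $1\le j<p$. Given vectors $u_1,\dots,u_j$ and a radius $\varrho\le1$, draw $\tau$ uniformly from $[-1,1]$ and uniform signs $\omega_1,\dots,\omega_j$. Define
\begin{equation}\label{probe}
G_\varrho[u_1,\dots,u_j]=\frac{j^j}{(j!)^2}\Big(\prod_{i=1}^j\frac{\omega_i\norm{u_i}}{\varrho}\Big)\,\psi_j(\tau)\,
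\nabla f_\xi\Big(x_0+\frac{\varrho\tau}j\sum_{i=1}^j\frac{\omega_iu_i}{\norm{u_i}}\Big).
\end{equation}
If some $u_i=0$, the probe is zero and its sample is discarded. The probe estimates $F_j[u_1,\dots,u_j]$ from one gradient.

\paragraph{Linear systems.} Let $T=\lceil p\log\rho/\log\lambda\rceil$. For $1\le t\le T$, put
\[
q_t=\lambda^{(T-t)/(2p)},\qquad \rho_t=\rho/q_t,\qquad B_t=\lceil Nq_t^2\rceil .
\]
Given $b\in\mR^d$, start from $m_1=z_1=0$ and run the SGDM recursion
\begin{equation}\label{solve}
m_{t+1}=\gamma m_t+(1-\gamma)(b+\bar G_t),\qquad z_{t+1}=z_t-\alpha m_{t+1},
\end{equation}
where $\bar G_t$ is the average of $B_t$ probes $G_{\rho_t}[z_t]$. The output $\Solve(b)=z_{T+1}$ estimates $-H^{-1}b$.

\paragraph{Corrections.} For each interval $I$ of consecutive integers in $\{1,\dots,p-1\}$, in order of increasing length, compute $\Delta_I=\Solve(\hat b_I)$. This vector estimates $\delta_{|I|}$. If $|I|=1$, then $\hat b_I$ is the average of $N$ gradients at $x_0$. If $|I|\ge2$, let $\pi$ range over the partitions of $I$ into at least two intervals, and put
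\[
W_\pi=\prod_{J\in\pi}\frac{\norm{\Delta_J}}{hr},\qquad W_I=\sum_\pi W_\pi .
\]
Then $\hat b_I$ is the average of $N$ draws of $(W_I/W_\pi)\,G_\rho[\Delta_J:J\in\pi]$, where each draw selects $\pi$ with probability $W_\pi/W_I$. If $W_I=0$, then $\hat b_I=0$ and the $N$ samples are discarded.

Given $x_0$, the vector $\Delta_I$ depends only on the draws assigned to subintervals of $I$. Hence \emph{disjoint intervals give independent vectors}. In this way, fewer than $p^2$ vectors supply all the independent copies that \eqref{series} requires.

\paragraph{Averaging and output.} Let $\bar g$ be the average gradient at $x_0$ over the $n_1$ samples that are not reserved for the other steps. The number $n_1$ is deterministic. Return
\begin{equation}\label{estimator}
\hat x=x_0+\Solve(\bar g)+\sum_{k=2}^{p-1}\Delta_{\{1,\dots,k\}} .
\end{equation}
The weights $W_\pi$ factor over blocks, so $\pi$ can be drawn by dynamic programming. The procedure stores $O(p^2d)$ numbers. Per sample, it needs at most one gradient and $O(p^2d)$ further operations.

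\subsection{The finite-sample rate}

\begin{theorem}\label{thm:upper}
Under (A1)--(A3), suppose that $2\le s\le p$ and $K^4\rho\le c\,p^{-4/(s-1)}$. Then $n_1\ge(1-3\varepsilon)n$, and the event $\cE=\{\norm{x_0-x^*}\le r\}$ has probability at least $1-\varepsilon$. The remainder of \eqref{estimator} in the expansion \eqref{expansion} satisfies
\begin{equation}\label{main}
\wn{R_n1_{\cE}}\le C\sqrt{\frac\varepsilon n}+C\,(K^2\rho)^s .
\end{equation}
\end{theorem}

The first term in \eqref{main} is a small multiple of the standard error. The second replaces the bias $d/n$ of Example \ref{ex:erm} by a multiple of $(d/n)^{s/2}$. The constants do not depend on $p$, $s$ or $K$, so the order may grow with $n$. For fixed order, Chebyshev's inequality gives the following.

\begin{corollary}\label{cor:rate}
Fix $p$, $K$ and $\varepsilon$. There are $c',C'>0$, independent of $d$ and $n$, with the following property. For $d\le c'n$, every $s\in[2,p]$, every problem in $\cP_d(s,K)$ and every unit vector $v$,
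\[
\mP\Big(|v^\top(\hat x-x^*)|>C'\big(n^{-1/2}+(d/n)^{s/2}\big)\Big)\le2\varepsilon .
\]
\end{corollary}

The estimator in Corollary \ref{cor:rate} does not use $s$, $K$ or $v$. It therefore adapts to any smoothness up to its order.

\begin{remark}
Momentum affects the number of sequential updates. With the tuning $\alpha=1/\sqrt{\mu L}$ and $\sqrt\gamma=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$ of \citet{tang}, each call of $\Solve$ makes $O(p\sqrt{L/\mu}\log(n/d))$ updates. With $\gamma=0$ and $\alpha=1/L$, the factor $\sqrt{L/\mu}$ becomes $L/\mu$. The statistical rate is the same for every admissible $\gamma$.
\end{remark}

\subsection{A matching lower bound}

In all lower bounds, we assume that the classes are not too narrow: $\mu\le1/2$, $L\ge3/2$, $\sigma\ge6$ and $R\ge1$. An estimator is now any measurable function of $\xi_1,\dots,\xi_n$ and independent randomness, and it may depend on the loss function.

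\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $r_0=\min\{1,\sqrt{d/n}\}/30$. For every $s\ge2$, there is a finite family in $\cP_d(s,1)$, with one common loss function, such that every estimator $\hat\theta$ satisfies
\[
\mP\big(|\hat\theta-e_1^\top x^*|\ge\eta\big)\ge2/5,\qquad \eta=c_sr_0^s,
\]
for some member of the family. Here $c_s>0$ depends only on $s$. The same holds in $\cP_d^\infty(K_*,2)$ with $\eta=c_*e^{-2/r_0}$, where $K_*$ and $c_*$ are positive absolute constants.
\end{theorem}

The Gaussian location model gives the usual lower bound of order $n^{-1/2}$. For $c'n\le d\le n$, the estimator $0$ has error at most $R$. Thus, for fixed $s$ and $K$ and all $2\le d\le n$, the minimax rate in probability is $n^{-1/2}+(d/n)^{s/2}$, with no logarithmic factor.

\section{Asymptotic Normality and the Dimension Threshold}

Let $d=d_n$. We call a sequence of estimators \emph{efficient} on a sequence of classes if, for every $t>0$,
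\[
\sup\ \mP\big(\sqrt n\,|v^\top R_n|>t\big)\to0 .
\]
The supremum is over problems in the class and unit vectors $v$. This is the uniform, high-dimensional form of the Polyak--Ruppert expansion.

\begin{theorem}\label{thm:threshold}
\begin{enumerate}
\item[(i)] Fix $s\ge2$ and $K\ge1$. Efficient estimators exist on $\cP_d(s,K)$ if and only if
\[
d=o(n^{1-1/s}).
\]
In that case, \eqref{estimator} is efficient with $p=\lceil s\rceil$ and $\varepsilon=(d/n^{1-1/s})^{1/12}$.
\item[(ii)] Fix $K_0$ and $\beta$. If $\theta_n:=d(\log n)^{8\beta+10}/n\to0$, then \eqref{estimator} is efficient on $\cP_d^\infty(K_0,\beta)$ with $p=\lceil\log n\rceil$ and $\varepsilon=\theta_n^{1/12}$. If $K_0\ge K_*$ and $\beta\ge2$, then efficient estimators exist only if $d=O(n/\log^2n)$.
\end{enumerate}
\end{theorem}

The case $s=2$ shows that, with a Lipschitz Hessian alone, no choice of learning rate, momentum or batch size makes averaged SGDM uniformly efficient beyond $d=o(\sqrt n)$. Each further derivative raises the threshold. For Example \ref{ex:logistic}, and for Example \ref{ex:quantile} with Gaussian or Cauchy errors, $d=o(n/\log^{14}n)$ suffices.

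The variance can be estimated in the same pass. Let
\[
\Omega=\mE[\nabla f_\xi(x^*)\nabla f_\xi(x^*)^\top],\qquad \nu_v^2=v^\top\Sigma^{-1}\Omega\Sigma^{-1}v .
\]
Before the averaging step, compute $\hat w=\Solve(-v)$. Let $\hat\nu_v^2$ be the average of $(\hat w^\top\nabla f_\xi(x_0))^2$ over the samples that form $\bar g$.

\begin{corollary}\label{cor:ci}
Assume either sufficient condition of Theorem \ref{thm:threshold}, with the stated tuning. Along any sequence of problems in the class and unit vectors $v$ with $\nu_v$ bounded away from zero,
\[
\sqrt n\;v^\top(\hat x-x^*)/\hat\nu_v\Rightarrow\mathcal N(0,1).
\]
In particular, $v^\top\hat x\pm z_{0.025}\,\hat\nu_v/\sqrt n$ has asymptotic coverage $95\%$, where $z_{0.025}$ is the upper normal quantile.
\end{corollary}

\section{Conclusion}

The smoothness of the population loss determines the dimension up to which efficient inference is possible in strongly convex stochastic optimization. The threshold is $n^{1-1/s}$, and a one-pass method built from mini-batch SGDM attains it. Storing the data or using second-order information cannot raise it.

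Several questions remain. The powers of $\log n$ in Theorem \ref{thm:threshold}(ii) do not match. We have treated the condition number as a constant, and the optimal joint dependence on $d$ and $L/\mu$ is open. Finally, the parameters in \eqref{param} were chosen to simplify the proofs, and we have not tested the method numerically.

\appendix

\section{Proofs of the finite-sample rates}

In Sections \ref{app:support} and \ref{app:upper}, the hypotheses of Theorem \ref{thm:upper} are in force. The generic constant $C$ does not depend on $C_0$ or $c$. We may therefore take $h\ge C_0$ large and $c\le1$ small relative to it. Put
\[
\vartheta=r/\sqrt d+(K\rho)^s .
\]
Since $\rho=p^2hr$ and $K^s\le K^{2(s-1)}$, the hypotheses give
\begin{equation}\label{small}
K^2hr\le K^2\rho\le c,\qquad
p^2K^s\varrho^{s-1}\le p^2(K^4\rho)^{(s-1)/2}\le\sqrt c\quad\text{for }0<\varrho\le\sqrt\rho .
\end{equation}
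We also have $(K\rho)^s/(hr)=p^2K^s\rho^{s-1}$. Taylor's formula and (A2) give
\begin{equation}\label{taylor}
\Big\|F(x_0+z)-\sum_{j=0}^{p-1}F_j[z,\dots,z]\Big\|\le(K\norm z)^s,\qquad\norm z\le1 .
\end{equation}
Finally, $\lambda^T\le\rho^p<\lambda^{T-1}$. Hence $q_t^2\ge\rho$ and $\rho_t\le\sqrt\rho\le1$ for every $t$, so all query points lie in $\mB$.

\subsection{Supporting Lemmas for Theorem \ref{thm:upper}}\label{app:support}

In this subsection, we condition on a pilot with $\norm{x_0-x^*}\le r$. Then $H$, $F_j$ and $\delta_k$ are deterministic, and $\norm{F(x_0)}\le Lr$.

\begin{lemma}[Probes]\label{le:probe}
Let $1\le j<p$ and $\varrho\le1$. For deterministic $u_1,\dots,u_j$, put $W=\prod_i(p^2\norm{u_i}/\varrho)$. Then
\[
\norm{\mE G_\varrho[u_1,\dots,u_j]-F_j[u_1,\dots,u_j]}\le(K\varrho)^sW,\qquad
\wn{G_\varrho[u_1,\dots,u_j]}\le\sigma W .
\]
\end{lemma}

\begin{proof}
The $P_l(\tau)$ are orthogonal and $\mE P_l(\tau)^2=1/(2l+1)$. Hence $\mE[\psi_j(\tau)Q(\tau)]=Q^{(j)}(0)$ for every polynomial $Q$ of degree less than $p$.

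We have $|P_l(0)|\le1$ and $|P_l'(0)|\le l$. Legendre's equation gives
\[
P_l^{(j+2)}(0)=\big(j(j+1)-l(l+1)\big)P_l^{(j)}(0),
\]
and derivatives of order above $l$ vanish. So $|P_l^{(j)}(0)|\le p^j$ for $l<p$, and $\mE\psi_j(\tau)^2\le p^{2j+2}\le p^{4j}$. Since $j^j\le(j!)^2$, the second claim follows from (A3).

For the first claim, we may assume by homogeneity that the $u_i$ are unit vectors. Put $w=j^{-1}\sum_i\omega_iu_i$, so that $\norm w\le1$. Average over $\xi$, and replace $F(x_0+\varrho\tau w)$ by its Taylor polynomial. By \eqref{taylor}, this changes the mean by at most $(K\varrho)^sW$. Averaging the polynomial against $\psi_j(\tau)$ gives $j!\,\varrho^jF_j[w,\dots,w]$. Moreover,
\[
\mE\big[\omega_1\cdots\omega_j\,F_j[w,\dots,w]\big]=j!\,j^{-j}F_j[u_1,\dots,u_j],
\]
because only the terms in which every index occurs exactly once survive. The prefactor in \eqref{probe} cancels these constants.
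\end{proof}

\begin{lemma}[SGDM on the linearized problem]\label{le:solve}
Let $b$ be independent of the draws used by $\Solve$, and let $z=\Solve(b)$. Then $\sn z\le C\sn b$, and
\[
\wn{z+H^{-1}b}\le\frac{C\vartheta}{hr}\sn b,\qquad
\sn{z+H^{-1}b}\le C\big(h^{-1}+p^2K^s\rho^{s-1}\big)\sn b .
\]
\end{lemma}

\begin{proof}
By conditioning, we may take $b$ deterministic. Put $z^*=-H^{-1}b$ and $\zeta_t=\bar G_t-Hz_t$. In an eigenbasis of $H$, the pair $(m_t,z_t-z^*)$ evolves by the blocks $\Gamma_\kappa$, with input $(1-\gamma)(\zeta_t,-\alpha\zeta_t)$. Cauchy's formula on the circle of radius $\lambda$ gives $\norm{\Gamma_\kappa^t}\le C\lambda^t$, uniformly in $\kappa\in[\mu,L]$. Therefore
\begin{equation}\label{duhamel}
z_{t+1}-z^*=U_tz^*+\sum_{i=1}^tV_{t-i}\zeta_i,
\end{equation}
with deterministic matrices satisfying $\norm{U_t},\norm{V_t}\le C\lambda^t$.

Write $\zeta_i=\zeta_i'+\zeta_i''$, where $\zeta_i'$ is the conditional mean given the past. Since $B_i\rho_i^2\ge N\rho^2\ge dp^4h^2$, Lemma \ref{le:probe} gives, for unit $v$,
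\[
\norm{\zeta_i'}\le p^2K^s\rho_i^{s-1}\norm{z_i},\qquad
\mE\big[(v^\top\zeta_i'')^2\mid\text{past}\big]\le\frac{\sigma^2\norm{z_i}^2}{h^2d}.
\]
Let $Z_t=\max_{i\le t}\sn{z_i}$. The $\zeta_i''$ are martingale differences. Their contribution to \eqref{duhamel} is therefore at most $CZ_t/(h\sqrt d)$ in the weak norm, and at most $CZ_t/h$ in $L^2$. By \eqref{small}, the $\zeta_i'$ contribute at most $C\sqrt c\,Z_t$ in $L^2$. Thus
\[
\sn{z_{t+1}}\le C\norm b+C(\sqrt c+h^{-1})Z_t\le C\norm b+Z_t/2 .
\]
By induction, $Z_{T+1}\le2C\norm b$.

At $t=T$, we use the sharper bound $\rho_i^{s-1}\le\rho^{s-1}\lambda^{-(T-i)/2}$. The $\zeta_i'$ then contribute at most
\[
Cp^2K^s\rho^{s-1}\norm b\sum_{i\le T}\lambda^{(T-i)/2}\le Cp^2K^s\rho^{s-1}\norm b
\]
in $L^2$. The term $U_Tz^*$ obeys the same bound, because $\lambda^T\le\rho^p\le\rho^{s-1}$. Both error bounds follow, since $\vartheta/(hr)=1/(h\sqrt d)+p^2K^s\rho^{s-1}$.
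\end{proof}

\begin{lemma}[Corrections]\label{le:corr}
We have $\sum_{k=2}^{p-1}\wn{\Delta_{\{1,\dots,k\}}-\delta_k}\le C\vartheta/h$.
\end{lemma}

\begin{proof}
Define
\[
a_k=\max_{|I|=k}\max\{\sn{\Delta_I},\norm{\delta_k}\},\qquad
E_k=\max_{|I|=k}\wn{\Delta_I-\delta_k},\qquad y_k=\frac{a_k}{hr}.
\]
Let $w_k$ be formed from the $y_i$ as in Lemma \ref{le:seq}.

\emph{Step 1: intervals of length one.} Here $\wn{\hat b_I-F(x_0)}\le\sigma/\sqrt N\le\sigma r/\sqrt d$, and so $\sn{\hat b_I}\le(L+\sigma)r$. Lemma \ref{le:solve} gives $a_1\le Cr$ and $E_1\le C\vartheta$.

\emph{Step 2: sizes.} Let $|I|=k\ge2$ and $b_I=\sum_\pi F_{|\pi|}[\Delta_J:J\in\pi]$. The partitions $\pi$ correspond to the compositions of $k$ in \eqref{series}, and the vectors within one partition are independent. Since $Khr\le1$, it follows that
\[
\sn{W_I}\le w_k,\qquad \max\{\sn{b_I},\norm{H\delta_k}\}\le(Khr)^2w_k\le c\,hr\,w_k .
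\]
Condition on the vectors of the shorter intervals. By Lemma \ref{le:probe}, one draw in $\hat b_I$ has mean within $(K\rho)^sW_I$ of $b_I$. Its second moment in a unit direction is at most $\sum_\pi(W_I/W_\pi)\sigma^2W_\pi^2=\sigma^2W_I^2$, where the sum is over $W_\pi>0$. Averaging $N$ draws and using \eqref{small}, we obtain
\begin{equation}\label{bhat}
\wn{\hat b_I-b_I}\le C\vartheta w_k,\qquad
\sn{\hat b_I}\le(c+\sqrt c+\sigma/h)\,hr\,w_k .
\end{equation}
For $c$ small and $h$ large, Lemma \ref{le:solve} now gives $y_k\le w_k$. Also $y_1\le C/h\le1/8$. By Lemma \ref{le:seq},
\begin{equation}\label{sizes}
\bar a:=\sum_{k\ge1}a_k\le Cr,\qquad \sum_{k\ge2}w_k\le C/h^2 .
\end{equation}

\emph{Step 3: errors.} Decompose
\[
\Delta_I-\delta_k=(\Delta_I+H^{-1}\hat b_I)-H^{-1}(\hat b_I-b_I)-H^{-1}(b_I+H\delta_k).
\]
By Lemma \ref{le:solve} and \eqref{bhat}, the first two terms have weak norm at most $C\vartheta w_k$. By \eqref{series}, the vector $b_I+H\delta_k$ is the sum over $\pi=(J_1,\dots,J_j)$ of
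\[
F_j[\Delta_{J_1},\dots,\Delta_{J_j}]-F_j[\delta_{|J_1|},\dots,\delta_{|J_j|}].
\]
Replace one argument at a time and apply Lemma \ref{le:weak}. This difference has weak norm at most $K^j\sum_iE_{|J_i|}\prod_{l\ne i}a_{|J_l|}$.

Put $E=\sum_{k=2}^{p-1}E_k$, which is finite. Since $K\bar a\le CKr\le1/2$, summing over $k$ and using \eqref{sizes} gives
\[
E\le\frac{C\vartheta}{h^2}+C(E_1+E)\sum_{j\ge2}jK^j\bar a^{\,j-1}\le\frac{C\vartheta}{h^2}+CK^2r\,(\vartheta+E).
\]
By \eqref{small}, $K^2r\le c/h$. The last multiple of $E$ can be moved to the left side, and $E\le C\vartheta/h$.
\end{proof}

\begin{lemma}[Truncation]\label{le:trunc}
Let $\delta=\sum_{k=1}^{p-1}\delta_k$. Then $\norm{x_0+\delta-x^*}\le C(K^2\rho)^s$.
\end{lemma}

\begin{proof}
Put $\Lambda=K^2\max\{1,1/\mu\}$ and $y_k=\Lambda\norm{\delta_k}/(K^2\rho)^k$. Then $y_1\le Cr/\rho\le1/8$. For $j\ge2$ we have $\Lambda K^j/\mu\le\Lambda^j$. So \eqref{series} gives $y_k\le w_k$, in the notation of Lemma \ref{le:seq}. Hence $\sum_ky_k\le1/4$, and in particular $\norm\delta\le\rho$.

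Expand $\sum_{j<p}F_j[\delta,\dots,\delta]$ by multilinearity. By \eqref{series}, everything cancels except the terms $F_j[\delta_{k_1},\dots,\delta_{k_j}]$ with $j\ge2$ and $k_1+\dots+k_j\ge p$. Each of these has norm at most $(K^2\rho)^py_{k_1}\cdots y_{k_j}$. Their sum has norm at most $(K^2\rho)^p\sum_{j\ge2}4^{-j}$.

Together with \eqref{taylor}, this gives $\norm{F(x_0+\delta)}\le2(K^2\rho)^s$. By (A1), $\norm{x_0+\delta-x^*}\le\norm{F(x_0+\delta)}/\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\emph{Sample count.} Since $r\le\rho<1$, we have $Nq_t^2\ge\rho/r^2\ge1$. One call of $\Solve$ therefore uses at most
\[
2N\sum_tq_t^2\le\frac{2N}{1-\lambda^{1/p}}\le\frac{2pN}{1-\lambda}
\]
samples. There are at most $p^2$ calls, including the one for $\hat w$. These calls and the vectors $\hat b_I$ together use at most $Cp^3N\le C\varepsilon^2n/C_0^2\le\varepsilon n$ samples. Also $\varepsilon n\ge1$, so the pilot uses at most $2\varepsilon n$. Hence $n_1\ge(1-3\varepsilon)n\ge n/2\ge N$.

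\emph{Pilot.} We use Lemma 1 of \citet{rss}. For a $\mu$-strongly convex objective whose stochastic gradients have second moment at most $G^2$, projected SGD with step sizes $1/(\mu t)$ has mean squared error at most $4G^2/(\mu^2t)$ at time $t$. Here $G^2=d\sigma^2$. By Markov's inequality,
\[
\mP(\cE^c)\le\frac{4d\sigma^2}{\mu^2\varepsilon nr^2}\le\varepsilon .
\]

\emph{Expansion.} Condition on a pilot in $\cE$. By \eqref{series} and \eqref{estimator},
\[
\hat x-x^*+H^{-1}\big(\bar g-F(x_0)\big)
=(x_0+\delta-x^*)+\big(\Solve(\bar g)+H^{-1}\bar g\big)+\sum_{k=2}^{p-1}\big(\Delta_{\{1,\dots,k\}}-\delta_k\big).
\]
We have $\sn{\bar g}\le Cr$, because $n_1\ge N$. By Lemmas \ref{le:solve}, \ref{le:corr} and \ref{le:trunc}, the right side has weak norm at most $C\vartheta/h+C(K^2\rho)^s$. Since $r/(h\sqrt d)=\varepsilon/\sqrt n$, this is at most $C\varepsilon/\sqrt n+C(K^2\rho)^s$.

It remains to identify the leading term. Let $\bar g^*$ be the average of $\nabla f_\xi(x^*)$ over the samples that form $\bar g$. By (A2) and (A3),
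\[
\wn{\bar g-F(x_0)-\bar g^*}\le\sigma\sqrt{r/n_1},\qquad
\wn{(H^{-1}-\Sigma^{-1})\bar g^*}\le CK^2r/\sqrt{n_1}.
\]
Both are at most $C\varepsilon/\sqrt n$, because $r\le K^2r\le1/h\le\varepsilon^2$. All these bounds are uniform over pilots in $\cE$, so they remain valid after multiplying by $1_\cE$ and removing the conditioning.

Finally, let $\bar g_n^*$ be the average of $\nabla f_\xi(x^*)$ over all $n$ samples. Then
\[
\wn{\bar g^*-\bar g_n^*}^2\le\sigma^2(1/n_1-1/n)\le6\sigma^2\varepsilon/n .
\]
The triangle inequality gives \eqref{main}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

In this proof, unsubscripted constants are absolute.

\emph{A bit that the data do not reveal.} Consider the ball of radius $4r_0$ in the hyperplane $e_1^\perp$. By volume comparison, it contains $2^{d-1}$ points at mutual distance at least $2r_0$. Label them $x_J$, with $J\in\{-1,1\}^{d-1}$. Under $\mP_J$, let the samples be $\mathcal N(x_J,I)$.

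Let $J$ be uniform. Its mutual information with the data is at most the average Kullback--Leibler divergence from $\mathcal N(0,I)^{\otimes n}$. This is at most $8nr_0^2\le(d-1)/50$. The bits of $J$ are independent, so some bit $J_i$ has mutual information at most $1/50$ with the data. Fix this $i$.

By Pinsker's inequality, that information is at least $V^2/2$, where $V$ is the total variation distance between the laws of the data given $J_i=1$ and given $J_i=-1$. Thus $V\le1/5$, and every guess of $J_i$ is wrong with probability at least $2/5$.

\emph{A bump function.} Take a cutoff $\chi$ with $\chi=1$ on $(-\infty,1/4]$, $\chi=0$ on $[1,\infty)$ and $|\chi^{(k)}|\le C^{k+1}(k!)^2$. The usual cutoff built from $e^{-1/t}$ has these properties. Put $\varphi(x)=(e_1^\top x)\chi(\norm x^2)$. For unit $u$,
\[
\frac{d^k}{dt^k}\chi(\norm{x+tu}^2)\Big|_{t=0}
=\sum_{l\le k/2}\frac{k!}{l!\,(k-2l)!}\,(2x^\top u)^{k-2l}\,\chi^{(k-l)}(\norm x^2).
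\]
This vanishes for $\norm x\ge1$. Otherwise it is at most $C^{k+1}(k!)^2$ in absolute value, for a larger $C$, because $(k-l)!/(l!\,(k-2l)!)\le2^k$. Leibniz's rule and polarization, which costs a factor of at most $e^k$, give $\norm{D^k\varphi}\le C^k(k!)^2$ for all $k\ge1$, in every dimension.

\emph{The loss.} For $\eta>0$, define
\[
\Psi(x)=-\eta r_0\sum_JJ_i\,\varphi\Big(\frac{x-x_J}{r_0}\Big),\qquad
f_\xi(x)=\frac12\norm x^2+\Psi(x)-\xi^\top x .
\]
The supports of the bumps have disjoint interiors. So there is an absolute constant $C_1>1$ with
\begin{equation}\label{bump}
\norm{D^{j+1}\Psi}/j!\le\eta\,(C_1j/r_0)^j,\qquad j\ge1 .
\end{equation}
Suppose that $\eta\le r_0/(2C_1)$. Then $\frac12I\preceq\nabla^2f\preceq\frac32I$. Within distance $r_0/2$ of $x_J$, we have $\nabla\Psi=-\eta J_ie_1$. Under $\mP_J$, therefore,
\begin{equation}\label{family}
x^*=x_J+\eta J_ie_1,\qquad\Sigma=I,\qquad\nabla f_\xi(x^*)=x_J-\xi .
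\end{equation}
In particular, $\norm{x^*}\le1$ and $e_1^\top x^*=\eta J_i$. If $|\hat\theta-e_1^\top x^*|<\eta$, then the sign of $\hat\theta$ equals $J_i$. This proves the probability bound.

\emph{Membership in the classes.} Assumption (A1) has been checked. We have $\nabla f_\xi(x)=F(x)+x_J-\xi$ and $\norm{F(x)}\le\frac32\norm{x-x^*}$. For $R=1$, we have $\norm{x-x^*}\le3$ on $\mB$, so (A3) holds with $\sigma=6$. For general $R\ge1$, the same computation gives (A3) with $\sigma=6R$. Accordingly, in all lower bounds the condition on $\sigma$ is to be read as $\sigma\ge6R$.

For finite $s$, take $\eta=c_sr_0^s$ with $c_s$ small. By \eqref{bump}, $\norm{F_j}\le1$ for $2\le j\le\ell$. Using \eqref{bump} for $j=\ell$ and $j=\ell+1$,
\[
\norm{F_\ell(x)-F_\ell(y)}\le C_s\,\eta\,r_0^{-\ell}\min\{1,\norm{x-y}/r_0\}\le\norm{x-y}^{s-\ell}.
\]
So (A2) holds with $K=1$.

For the infinitely smooth class, take $\eta=e^{-2/r_0}/(2C_1)$. Since $e^{-1/r_0}\le(jr_0)^j$ for every $j\ge1$, we have $\eta\le r_0/(2C_1)$, and \eqref{bump} gives $\norm{F_j}\le(C_1j^2)^j$ for $j\ge2$. So (A2) holds for every integer $s$ with $K=2C_1s^2$. \qed

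\section{Proofs of asymptotic normality}

\subsection{Proof of Theorem \ref{thm:threshold}}

\emph{Sufficiency.} In (i), $\varepsilon\to0$ and $\sqrt{d/n}=\varepsilon^6n^{-1/(2s)}$. So $\rho=O(\varepsilon^3n^{-1/(2s)})$, and $\sqrt n\,(K^2\rho)^s\to0$.

In (ii), take $s=p$ and $K=K_0p^\beta$. Then
\[
K^4\rho=O\big(p^{4\beta+5}\varepsilon^{-3}\sqrt{d/n}\big)=O(\theta_n^{1/4})\to0,
\]
while $p^{-4/(p-1)}\ge1/16$. For large $n$, we have $(K^2\rho)^s\le e^{-p}\le1/n$.

In both cases, Theorem \ref{thm:upper} applies for large $n$. It gives $\mP(\cE^c)\to0$ and $\sqrt n\,\wn{R_n1_\cE}\to0$, uniformly over the class. Efficiency follows from Chebyshev's inequality.

\emph{Necessity.} We may assume that $d\ge2$. Let $\hat x$ be efficient, and consider the families of Theorem \ref{thm:lower}. By \eqref{family} and $e_1^\top x_J=0$, the first coordinate of the leading term in \eqref{expansion} is $e_1^\top\bar\xi$. Hence the statistic $\hat\theta=e_1^\top(\hat x-\bar\xi)$ satisfies
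\[
\hat\theta-e_1^\top x^*=e_1^\top R_n=o_P(n^{-1/2}),
\]
uniformly over the family. Theorem \ref{thm:lower} forces $\sqrt n\,\eta\to0$.

In (i), this says that $\sqrt n\,r_0^s\to0$, that is, $d=o(n^{1-1/s})$. In (ii), it gives $r_0\le4/\log n$ for large $n$, so that $d=O(n/\log^2n)$. \qed

\subsection{Proof of Corollary \ref{cor:ci}}

By efficiency, (A3) and Lyapunov's theorem, $\sqrt n\,v^\top(\hat x-x^*)/\nu_v\Rightarrow\mathcal N(0,1)$. It remains to show that $\hat\nu_v-\nu_v\to0$ in probability.

Under either tuning, $h^{-1}+p^2K^s\rho^{s-1}\to0$ and $K^2r\to0$. On $\cE$, we have $\norm{H-\Sigma}\le2K^2r$. Lemma \ref{le:solve} therefore gives $\norm{\hat w-\Sigma^{-1}v}\to0$ in probability.

Given $x_0$ and $\hat w$, the terms of $\hat\nu_v^2$ are independent and identically distributed, and their moment of order $3/2$ is at most $\sigma^3\norm{\hat w}^3$. Let $\tilde\nu^2$ be their conditional mean. By the weak law of large numbers, $\hat\nu_v^2-\tilde\nu^2\to0$ in probability. On $\cE$, (A3) gives
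\[
|\tilde\nu-\nu_v|\le\sigma\sqrt r\,\norm{\hat w}+\sigma\norm{\hat w-\Sigma^{-1}v},
\]
which also tends to zero in probability. Slutsky's theorem completes the proof. \qed

\section{Several Useful Lemmas}

\begin{lemma}\label{le:weak}
Let $M$ be a $j$-linear map with values in $\mR^d$, and let $X_1,\dots,X_j$ be independent random vectors. For each $i$,
\[
\wn{M[X_1,\dots,X_j]}\le\norm M\,\wn{X_i}\prod_{l\ne i}\sn{X_l}.
\]
\end{lemma}

\begin{proof}
For unit $v$, write $v^\top M[X_1,\dots,X_j]=Y^\top X_i$. The vector $Y$ depends only on the other arguments, and $\norm Y\le\norm M\prod_{l\ne i}\norm{X_l}$. By independence,
\[
\mE(Y^\top X_i)^2\le\wn{X_i}^2\,\mE\norm Y^2\le\norm M^2\wn{X_i}^2\prod_{l\ne i}\sn{X_l}^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{le:seq}
Let $y_1,\dots,y_{p-1}\ge0$, and put $w_k=\sum_{j=2}^k\sum_{k_1+\dots+k_j=k}y_{k_1}\cdots y_{k_j}$. Suppose that $y_1\le1/8$ and $y_k\le w_k$ for $2\le k<p$. Then
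\[
\sum_{k=1}^{p-1}y_k\le2y_1,\qquad \sum_{k=2}^{p-1}w_k\le8y_1^2 .
\]
\end{lemma}

\begin{proof}
Let $Y_k=y_1+\dots+y_k$, and suppose that $Y_{k-1}\le2y_1\le1/4$. Then
\[
\sum_{i=2}^kw_i\le\sum_{j\ge2}Y_{k-1}^j\le2Y_{k-1}^2\le8y_1^2\le y_1 .
\]
So $Y_k\le2y_1$, and both claims follow by induction.
\end{proof}

\end{document}
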